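\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cee}{\mathrm{CEE}}
\newcommand{\tp}{\tilde p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}
\title{\bf Sharp Rates for Time-Varying Causal Excursion Effects with Longitudinal Functional Data from Micro-Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

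\begin{abstract}
Micro-randomized trials of mobile health interventions follow few participants over many decision points, and a wearable device often records a curve after each one. For such data, Yu and Qian (2024) proposed a spline estimator of time-varying causal excursion effects. With $n$ participants, $K$ basis functions and approximation error $\rho$, they bounded its squared error by $O_p(K/n+\rho^2)$, assuming $K\log K=o(n)$ and a fixed trial length. We allow any number $J$ of decision points, curves of any length, and unrestricted dependence within a participant. Let $\pi$ measure availability and let $\tau$ measure the effect heterogeneity that the moderators leave unexplained. We show that the same estimator has squared error $O_p\{\tau^2/(n\pi)+K/(n\pi J)+\rho^2\}$ whenever $K(1-\pi)^n\to0$. Here $K$ counts only basis functions across decision points; those within the outcome window cost nothing. The number of knots may thus grow exponentially in $n$, and we prove that no estimator can weaken the condition. We also determine the minimax rate of each component of the model, with no logarithmic gap. For a trend of H\"older smoothness $\alpha$, the rate contains a new term, $(1-\pi)^{(2\alpha+1)n}$, caused by periods in which nobody is available. An estimator with data-driven knots attains the minimax rate for the effect surface without knowledge of $\alpha$, $\pi$ or $\tau$.
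\end{abstract}

\section{Introduction}

Mobile health interventions deliver prompts during daily life, and their effects change as people become used to them. In a micro-randomized trial (MRT), these effects are studied by randomizing each participant many times \citep{klasnja2015}. Such trials are usually long and small. The HeartSteps MRT had $n=37$ participants and $J=210$ decision points, and step counts were analyzed for $T=60$ minutes after each decision point. A theory for such data should say what is gained from a large $J$, what is lost through a small $n$, and how flexible the fitted curves can be.

The usual estimand in an MRT is the causal excursion effect (CEE) of \citet{boruvka2018}. For a finite-dimensional CEE model, \citet{shi2023} give limit theory as either the sample size or the horizon grows. The closest work to ours is that of \citet{yu2024}, who introduced a CEE model for functional outcomes with an intercept $\beta_0$, a trend $\beta_1(j)$ over decision points and a response profile $\beta_2(t)$ over the outcome window. Their Theorem 2 states that, for fixed $J$ and $T$, their spline estimator satisfies
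\begin{equation}\label{eq:old}
\|\hat\beta_{rl}-\beta_{rl}\|^2=O_p(K_n/n+\rho_n^2)\qquad\text{if }K_n\log K_n/n\to0,
\end{equation}
where $K_n$ is the largest spline dimension and $\rho_n$ is the largest approximation error. For twice differentiable coefficients they deduce the rate $n^{-4/5}$.

More is known about non-causal models. \citet{huang2004} analyzed spline estimators of varying coefficients under the same knot condition. \citet{cai2011} found minimax rates for a mean curve under common and independent designs, \citet{zhang2016} described the passage from sparse to dense sampling, and \citet{law2021} treated high-dimensional varying coefficients with functional random effects. Variances of the form $1/n+K/(nJ)$ are familiar from this literature. Recently, \citet{patilea2026} obtained minimax rates for the mean of longitudinal functional data. In these papers the observation times are fixed or are drawn independently of the outcomes. In an MRT, however, availability and moderators can depend on past outcomes, and a participant can be unavailable for a long period. Local bounds for spline regression \citep{huang2003,chen2015} do not apply directly either. They rest on an empirical Gram matrix that is close to its expectation, which fails in the range we consider.

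We improve \eqref{eq:old} in three ways, with no mixing, Markov or stationarity assumption. First, for the same estimator we obtain a smaller bound that holds at every time point and uniformly in $J$ and $T$. At fixed availability its variance term is at most of order $1/n$, however many knots are used. Second, we replace the knot condition by $K(1-\pi)^n\to0$ and show that this is necessary. Third, we find the minimax rates of $\beta_0$, $\beta_1$ and $\beta_2$, which are all different, and construct an adaptive estimator of the effect surface. To our knowledge, neither the exact knot condition nor the availability term in the minimax rate has appeared before, for causal or non-causal models.

Section \ref{sec:prelim} sets up the data and the estimand. Section \ref{sec:model} describes the model and the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses them. All proofs are in the Supplementary Material that follows the main text.

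\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Observed Data}

Write $[n]=\{1,\dots,n\}$. The $n$ participants have independent and identically distributed trajectories. At decision point $j\in[J]$, participant $i$ provides covariates $X_{ij}$, receives a treatment $A_{ij}\in\{0,1\}$, and then yields an outcome $Y_{ij}=(Y_{ijt})_{t\in[T]}$ before the next decision point. The history $H_{ij}$ consists of $X_{ij}$ and all of the participant's earlier data. The availability indicator $I_{ij}$ and the moderator $S_{ij}$ are functions of $H_{ij}$. The probability $p_{ij}=\Pr(A_{ij}=1\mid H_{ij})$ is known, and it is zero when $I_{ij}=0$.

We use $|\cdot|$ for the Euclidean norm of a vector, the operator norm of a matrix and the size of a set. For a function $g$ on a finite grid, $\|g\|^2$ is the average of $|g|^2$ over the grid, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. For a random vector $Z$, let $\|Z\|_\nu=(\EE|Z|^\nu)^{1/\nu}$.

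\subsection{Causal Effects and Identification}

Let $Y_{ijt}(\bar A_{i,j-1},a)$ be the potential outcome when the earlier treatments follow the trial and treatment $a$ is given at $j$. The estimand is
\[
\cee(j,t,s)=\EE\{Y_{ijt}(\bar A_{i,j-1},1)-Y_{ijt}(\bar A_{i,j-1},0)\mid S_{ij}=s,\ I_{ij}=1\}.
\]

\begin{asu}[Identification]\label{a:id}
Observed variables equal their potential values under the treatments received, $0<p_{ij}<1$ when $I_{ij}=1$, and $A_{ij}$ is independent of current and future potential outcomes given $H_{ij}$.
\end{asu}

On $\{I_{ij}=1\}$ define $\mu_{ijt}(a)=\EE(Y_{ijt}\mid H_{ij},A_{ij}=a)$ and
\[
\Delta_{ijt}=\mu_{ijt}(1)-\mu_{ijt}(0)-\cee(j,t,S_{ij}).
\]
Thus $\Delta_{ijt}$ is the part of the history-specific effect that $S_{ij}$ does not explain. Under Assumption \ref{a:id}, the identification formula of \citet{boruvka2018} and \citet{yu2024} reads
\begin{equation}\label{eq:id}
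\EE(\Delta_{ijt}\mid S_{ij},I_{ij}=1)=0.
\end{equation}

\section{The Time-Varying Effect Model and Its Estimators}\label{sec:model}

\begin{asu}[Additive model]\label{a:add}
For a known feature map $f$ with values in $\RR^L$,
\[
\cee(j,t,s)=f(s)^\top\theta(j,t),\qquad\theta(j,t)=\beta_0+\beta_1(j)+\beta_2(t),\qquad\beta_1(1)=\beta_2(1)=0.
\]
\end{asu}

Write $f_{ij}=f(S_{ij})$. Coordinate $l$ of $\beta_r$ is approximated in a linear space $\GG_{rl}$ that contains the constants. Taking $\GG_{rl}$ to be the constants removes feature $l$ from component $r$. \citet{yu2024} write a separate feature vector for each component. Our form covers their model when each feature with a varying coefficient also has an intercept, which can always be arranged by enlarging the feature vector of $\beta_0$.

Choose probabilities $\tp_{ij}=\tp_j(S_{ij})$ and a first-stage prediction $\hat\eta_{ijt}$ of $Y_{ijt}$. The weighted and centered least squares estimator of \citet{yu2024} minimizes
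\begin{equation}\label{eq:wcls}
\sum_{i,j,t}I_{ij}W_{ij}\Big[Y_{ijt}-\hat\eta_{ijt}-(A_{ij}-\tp_{ij})f_{ij}^\top\{b_0+b_1(j)+b_2(t)\}\Big]^2
\end{equation}
over $b_0\in\RR^L$ and $b_{rl}\in\GG_{rl}$ with $b_{rl}(1)=0$. The weight $W_{ij}$ is $\tp_{ij}/p_{ij}$ if $A_{ij}=1$ and $(1-\tp_{ij})/(1-p_{ij})$ otherwise. We denote a minimizer by $(\hat\beta_0,\hat\beta_1,\hat\beta_2)$.

It is convenient to also write $\theta(j,t)=\theta_1(j)+\theta_2(t)$, where $\theta_1(j)=T^{-1}\sum_t\theta(j,t)$ and $\theta_2$ is the centered version of $\beta_2$. The fitted surface splits into $\hat\theta_1$ and $\hat\theta_2$ in the same way.

Fix a constant $C_0\ge\max(32,L)$.

\begin{asu}[Regularity]\label{a:reg}
The following hold for all $j$ and $t$.
\begin{enumerate}
\item[(a)] On $\{I_{ij}=1\}$, $p_{ij}$ and $\tp_{ij}$ lie in $[1/C_0,1-1/C_0]$. Also, $\EE(Y_{ijt}^4\mid I_{ij}=1)\le C_0$.
\item[(b)] For a known matrix $R$ with $|R|,|R^{-1}|\le C_0$ and a number $\pi\in(0,1]$,
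\[
|Rf_{ij}|\le1,\qquad\EE(I_{ij}Rf_{ij}f_{ij}^\top R^\top)\succeq\pi\,\Id,\qquad\Pr(I_{ij}=1)\le C_0\pi.
\]
\item[(c)] $\EE(\Delta_{ijt}^4\mid I_{ij}=1)\le\tau^4$.
\end{enumerate}
\end{asu}

For a fully coded categorical moderator, $R$ converts the features into level indicators, and we can take $\pi=\min_{j,s}\Pr(I_{ij}=1,S_{ij}=s)$. Part (a) implies part (c) with $\tau$ a constant, so (c) only records when heterogeneity is small. Both $\pi$ and $\tau$ may tend to zero.

\begin{asu}[First stage]\label{a:eta}
We have $|\hat\eta_{ijt}|\le C_0$. The participants are divided into at most $C_0$ fixed folds. For $i$ in a given fold, $\hat\eta_{ijt}$ is a function of the data in the other folds and of the histories $H_{i'j}$ of participants $i'$ in that fold.
\end{asu}

This allows a fixed, cross-fitted or sequentially fitted prediction, which need not converge to anything. Corollary \ref{cor} treats a fit on the full sample.

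\begin{asu}[Local spaces]\label{a:loc}
If $\GG_{rl}$ has dimension $k$ on the grid $[D]$, where $D=J$ for $r=1$ and $D=T$ for $r=2$, then its orthogonal projection matrix satisfies
\[
|P(x,y)|\le C_0(k/D)\exp\{-k|x-y|/(C_0D)\}.
\]
\end{asu}

Section \ref{s:facts} verifies this, with a constant depending only on $m$, for splines of order $m$ with at most $D/m$ equal knot intervals. It also holds for polynomials of degree less than $m$ and for the saturated space $\RR^D$. Different coordinates may use different numbers of knots.

\subsection{Selection of Knots}\label{sec:adapt}

We now define a second estimator of $\theta_1$, whose knots avoid periods with little data. As in the two-step method of \citet{fan2000}, it smooths raw estimates from the separate decision points. Let
\[
G_j=\sum_iI_{ij}Rf_{ij}f_{ij}^\top R^\top,\qquad\cU=\{j:\lmin(G_j)\le1/4\}.
\]
For a categorical moderator, $\cU$ is the set of decision points at which some level has no available participant. Define
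\[
\tilde Y_{ij}=\frac{I_{ij}(A_{ij}-p_{ij})}{p_{ij}(1-p_{ij})}\,\frac1T\sum_tY_{ijt},\qquad
z_{ij}=R^\top G_j^{-1}Rf_{ij}\tilde Y_{ij},\qquad Z_j=\sum_iz_{ij},
\]
with $\tilde Y_{ij}=0$ if $I_{ij}=0$ and $z_{ij}=0$ if $j\in\cU$. The noise level of $Z$ is measured by
\[
\hat v=\frac1{1+\hat N}+\frac1J\sum_jv_j,\qquad\text{where }v_j=\sum_i|z_{ij}|^2\text{ and }\hat N=\frac1J\sum_{i,j}I_{ij}.
\]

Fix an order $m$. Let $C_m$ be the smallest constant such that $\max_Qg^2\le C_m|Q|^{-1}\sum_Qg^2$ for every interval of integers $Q$ and every polynomial $g$ of degree less than $m$. It is finite by Section \ref{s:facts}. Call $Q$ \emph{covered} if $|Q\cap\cU|\le|Q|/(2C_m)$.

We build partitions by a stopping rule of Calder\'on--Zygmund type. Start from $\mathcal T_0=\{[J]\}$. To form $\mathcal T_{k+1}$, consider each $Q\in\mathcal T_k$ with $|Q|\ge2$, and split it into intervals of sizes $\lfloor|Q|/2\rfloor$ and $\lceil|Q|/2\rceil$ if both are covered. Let $\WW_k$ be the space of $\RR^L$-valued piecewise polynomials of degree less than $m$ on $\mathcal T_k$. The pair $(\hat k,\check\theta_1)$ minimizes
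\begin{equation}\label{eq:pen}
\frac1J\sum_{j\notin\cU}|Z_j-g(j)|^2+\pen(k),\qquad\pen(k)=16\,C_m2^k\hat v/J,
\end{equation}
over $0\le k\le\bar k=\lceil\log_2J\rceil$ and $g\in\WW_k$. The penalty is proportional to dimension, as in \citet{barron1999}. Finally, put $\check\theta(j,t)=\check\theta_1(j)+\hat\theta_2(t)$, where $\hat\theta_2$ comes from \eqref{eq:wcls} with $\hat\eta=0$ and saturated $\GG_{2l}$.

\section{Asymptotic Theory}\label{sec:theory}

The results are stated in terms of
\[
N=n\pi,\qquad q=(1-\pi)^n\le e^{-N},
\]
and we assume $N\ge1$ throughout. The positive constants $c$ and $C$ depend only on $C_0$ and $L$ and, where they appear, on $m$ and $\alpha$. In particular, they do not depend on $n$, $J$, $T$, $\pi$, $\tau$ or the numbers of knots.

\subsection{Rate of Convergence}

For $r=1,2$, let $K_r=\max_l\dim\GG_{rl}$ and $\rho_r=\max_l\inf_{g\in\GG_{rl}}\max_x|\beta_{rl}(x)-g(x)|$.

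\begin{thm}[Rate of convergence]\label{t:rate}
Under Assumptions \ref{a:id}--\ref{a:loc}, there are events $\Omega_1\subset\Omega_2$ with
\[
\Pr(\Omega_1^c)\le CK_1q,\qquad\Pr(\Omega_2^c)\le Cq,
\]
such that the minimizer of \eqref{eq:wcls} is unique on $\Omega_1$, its component $\hat\beta_2$ is unique on $\Omega_2$, and
\begin{align}
\EE\{|\hat\beta_0-\beta_0|^2\one_{\Omega_1}\}&\le C\Big(\frac{\tau^2}N+\frac{K_1}{NJ}+\rho_1^2+\rho_2^2\Big),\nonumber\\
\max_j\EE\{|\hat\beta_1(j)-\beta_1(j)|^2\one_{\Omega_1}\}&\le C\Big(\frac{\tau^2}N+\frac{K_1}{NJ}+\rho_1^2\Big),\label{eq:b1}\\
\max_t\EE\{|\hat\beta_2(t)-\beta_2(t)|^2\one_{\Omega_2}\}&\le C\Big(\frac{\tau^2}N+\frac1{NJ}+\rho_2^2\Big).\nonumber
\end{align}
Hence, if $K_1q\to0$, each $\|\hat\beta_r-\beta_r\|^2$ is $O_p$ of the corresponding right side.
\end{thm}

\begin{cor}[First stage fitted on the full sample]\label{cor}
In place of Assumption \ref{a:eta}, suppose that $\hat\eta_{ijt}=\hat\eta_{jt}(H_{ij})$, where $\hat\eta_{jt}$ is chosen using all the data from a nonrandom, pointwise measurable class with envelope $C_0$ and uniform entropy integral at most $C_0$. Then Theorem \ref{t:rate} holds with $\tau$ replaced by $1$.
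\end{cor}

Some restriction on a full-sample fit is needed, because $\hat\eta_{ijt}=Y_{ijt}$ makes zero a minimizer of \eqref{eq:wcls}.

\begin{rmk}
Let $\pi$ be fixed. Since $K_1\le J$, all three bounds are $O(1/n+\rho_1^2+\rho_2^2)$, so the factor $K_n$ in \eqref{eq:old} disappears. The uniformity in $J$ and $T$ is essential to this statement, since on a fixed grid the dimensions are bounded. When $\tau$ is small, the variance decreases further with the length of the trial. The dimension $K_2$ enters neither the variances nor the conditions, and the bound for $\hat\beta_2$ holds however poorly $\beta_1$ is approximated. If $\log K_1=o(N)$ and $N\to\infty$, the $O_p$ conclusions need only second moments; see Section \ref{s:rate}.
\end{rmk}

The exceptional probability $K_1q$ cannot be reduced by any method. For lower bounds we use the \emph{categorical design}, in which $f(s)$ is the $s$th unit vector for $s\in[L]$, $R=\Id$ and $\pi\le1/L$. The case $L=1$ is the fully marginal effect.

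\begin{thm}[Necessity of the knot condition]\label{t:knots}
Consider the categorical design. Let $\GG_{11}$ be the spline space of order $m$ with at most $J/m$ equal knot intervals and dimension $K_1\ge2m$. For every estimator $\tilde\beta_1$ there is a law satisfying Assumptions \ref{a:id}--\ref{a:reg}, with $\tau=\rho_1=\rho_2=0$, under which
\[
\Pr\big(\|\tilde\beta_1-\beta_1\|^2\ge c/K_1\big)\ge c\min(1,K_1q).
\]
\end{thm}

If $K_1^2=o(NJ)$, then $1/K_1$ is of larger order than $K_1/(NJ)$. In that range, the rate in \eqref{eq:b1} is attainable uniformly over the model if and only if $K_1(1-\pi)^n\to0$.

\subsection{Minimax Rates and Adaptation}

Let $\mathcal P(\alpha,\pi,\tau)$ be the set of laws satisfying Assumptions \ref{a:id}--\ref{a:reg} for which $\beta_{1l}(j)=h_l(j/J)$, with each $h_l$ in the H\"older ball of order $\alpha>0$ and radius $C_0$ on $[0,1]$. That is, the derivatives of $h_l$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $C_0$, and the last is H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $C_0$. No smoothness is imposed on $\beta_2$. Define
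\[
\varepsilon_0^2=\frac{\tau^2}N+\min\Big\{\frac1N,\,(NJ)^{-\frac{2\alpha}{2\alpha+1}}\Big\},\qquad
\varepsilon_1^2=\varepsilon_0^2+q^{2\alpha+1},\qquad
\varepsilon_2^2=\frac{\tau^2}N+\frac1{NJ}.
\]

\begin{thm}[Minimax rates]\label{t:minimax}
Let $J,T\ge2$, $\tau\in[0,1]$ and $r\in\{0,1,2\}$.
\begin{enumerate}
\item[(a)] There is an estimator $\tilde\beta_r$ such that, for all $x\ge1$,
\[
\sup_{\mathcal P(\alpha,\pi,\tau)}\Pr\big(\|\tilde\beta_r-\beta_r\|^2>x\varepsilon_r^2\big)\le Cq+Cx^{-1/(2\alpha+1)}.
\]
\item[(b)] In the categorical design,
\[
\inf_{\tilde\beta_r}\sup_{\mathcal P(\alpha,\pi,\tau)}\Pr\big(\|\tilde\beta_r-\beta_r\|^2\ge c\varepsilon_r^2\big)\ge c.
\]
The same lower bound holds for the surface $\theta$, with rate $\varepsilon_1^2$.
\end{enumerate}
Thus $\varepsilon_r^2$ is the minimax rate in probability along every sequence with $N\to\infty$.
\end{thm}

\begin{thm}[Adaptation]\label{t:adapt}
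The estimator $\check\theta$ of Section \ref{sec:adapt}, which does not use $\alpha$, $\pi$, $\tau$ or $C_0$, satisfies
\[
\sup_{\mathcal P(\alpha,\pi,\tau)}\Pr\big(\|\check\theta-\theta\|^2>x\varepsilon_1^2\big)\le Cq+Cx^{-1/(2\alpha+1)}
\]
for every $\alpha\in(0,m]$ and all $x\ge1$.
\end{thm}

\begin{rmk}
The term $q^{2\alpha+1}$ has a simple origin. A fraction $q$ of the decision points can lack data. Under persistent unavailability these points can form a single gap, over which a smooth trend is undetermined up to height $q^\alpha$. To see when this matters, fix $\pi<1$, take $\tau=0$, and let $q=J^{-\gamma}$, so that $n=\gamma\log J/\log\{1/(1-\pi)\}$. Then
\[
\varepsilon_1^2=J^{-\min\{(2\alpha+1)\gamma,\ 2\alpha/(2\alpha+1)\}+o(1)},
\]
with a change of regime at $\gamma=2\alpha/(2\alpha+1)^2$.
\end{rmk}

\begin{rmk}
Put
\[
K^*=\min\{J,(NJ)^{1/(2\alpha+1)}\},\qquad\text{so that}\qquad\varepsilon_0^2=\frac{\tau^2}N+\frac{K^*}{NJ}.
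\]
Take saturated $\GG_{2l}$. For $\GG_{1l}$, take splines of order $m\ge\alpha$ with $\lfloor K^*\rfloor$ knot intervals if $K^*\le J/m$, and the saturated space otherwise. Standard spline approximation \citep{devore1993} gives $\rho_1^2\le CK^*/(NJ)$. By Theorem \ref{t:rate}, the estimator \eqref{eq:wcls} is then minimax for all three components whenever $K^*q\to0$. In the preceding remark this requires $\gamma>1/(2\alpha+1)$, whereas Theorems \ref{t:minimax} and \ref{t:adapt} cover every $\gamma>0$. At fixed $\pi$, all the minimax rates are $O(1/n)$, so $n^{-4/5}$ is not optimal in this model.
\end{rmk}

\section{Discussion}\label{sec:disc}

The rates separate what participants contribute from what decision points contribute. Unexplained heterogeneity and gaps in availability are reduced by recruiting more participants, but in the worst case not by adding decision points. Outcome noise and first-stage error are reduced by both. The response profile can be fitted at full resolution with no loss in rate. With $n=37$, the gap probability $q$ is negligible at the availability of about $0.8$ seen in HeartSteps, but it is about $0.15$ at an availability of $0.05$.

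Our results have limitations. They concern a binary treatment, a fixed number of features and known randomization probabilities. Theorem \ref{t:rate} takes the spline spaces as given and does not cover the cross-validation rule of \citet{yu2024}. Adaptation is proved for the surface $\theta$, while our optimal estimators of $\beta_0$ and $\beta_1$, which involve the single point $j=1$, use $\alpha$ and $\pi$. We have not studied confidence bands or numerical performance.

\appendix
\section*{Supplementary Material}

\section{Preliminary Facts}\label{s:facts}

\paragraph{Moments.}
For martingale differences $d_j\in\RR^L$, Burkholder's inequality \citep{burkholder1973} and Minkowski's inequality give
\begin{equation}\label{eq:burk}
\Big\|\sum_jd_j\Big\|_4^2\le C\sum_j\|d_j\|_4^2.
\end{equation}
If $z_1,\dots,z_n$ are conditionally independent given $\cF$, symmetrization and Khintchine's inequality give
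\begin{equation}\label{eq:sym}
\EE\Big|\sum_i\{z_i-\EE(z_i\mid\cF)\}\Big|^4\le C\,\EE\Big(\sum_i|z_i|^2\Big)^2.
\end{equation}
If $D_1,\dots,D_n$ are i.i.d., $D_i=0$ unless $I_{ij}=1$, and $\EE(D_i^4\mid I_{ij}=1)\le\sigma^4$, then
\begin{equation}\label{eq:rare}
\EE\Big(\sum_iD_i^2\Big)^2\le n\EE D_1^4+(n\EE D_1^2)^2\le C\sigma^4N^2.
\end{equation}
Assumption \ref{a:reg}(a) and Jensen's inequality bound the fourth moments of $\mu_{ijt}(a)$ and $\cee(j,t,S_{ij})$, given $I_{ij}=1$, by $C$. Hence Assumption \ref{a:reg}(c) always holds with $\tau=C$. Moreover, $c\pi|\theta(j,t)|^2\le\EE\{I_{ij}\cee(j,t,S_{ij})^2\}\le C\pi$, so $|\theta(j,t)|\le C$.

\paragraph{Polynomials and splines.}
Let $g$ be a polynomial of degree less than $m$, and let $x_1,x_2,\dots$ be all the points in $(0,1]$ of a two-sided arithmetic progression with step $h\le1/m$. Then
\[
h\sum_kg(x_k)^2\asymp\int_0^1g^2\asymp\sup_{[0,1]}g^2,
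\]
with constants depending only on $m$. For $h$ below some $h_0(m)$, this holds because the Riemann sum has error at most $Ch\sup g^2$. For $h\ge h_0(m)$, it follows by Lagrange interpolation at $m$ of the points. Intervals with $|Q|<m$ satisfy the inequality defining $C_m$ with constant $m$, so $C_m<\infty$. The projection onto polynomials on $[D]$ therefore has $|P(x,y)|\le\{P(x,x)P(y,y)\}^{1/2}\le C_m/D$, which gives Assumption \ref{a:loc}. For the saturated space, $P=\Id$.

Now consider splines of dimension $k$ with at most $D/m$ equal knot intervals, evaluated at $x/D$ for $x\in[D]$. Let $\Phi$ be the $D\times k$ matrix of B-spline values. Apply the last display on each knot interval, and use the $L^2$ stability of B-splines \citep[Chapter 5]{devore1993}. A spline $g$ with coefficient vector $b$ then satisfies
\begin{equation}\label{eq:gram}
\|g\|^2\asymp\int_0^1g^2\asymp|b|^2/k.
\end{equation}
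So $(k/D)\Phi^\top\Phi$ has eigenvalues in $[c,C]$ and bandwidth at most $m$. The entries of the inverse of such a matrix are at most $Ce^{-cd}$ at distance $d$ from the diagonal \citep{demko1984}. Row $x$ of $\Phi$ has at most $m$ nonzero entries, which lie in $[0,1]$ and have indices within $C$ of $kx/D$. Hence $P=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$ satisfies Assumption \ref{a:loc}.

\section{The Design at a Single Decision Point}

\begin{lem}\label{l:design}
Let $C_1=2C_0+2$. For each $j\in[J]$ and each nonempty $Q\subset[J]$:
\begin{enumerate}
\item[(a)] $\Pr(j\in\cU)\le4Lq$, so that $\EE|\cU|\le4LqJ$;
\item[(b)] $\Pr\{\lmin(G_j)\le N/4\}\le Ce^{-N/8}$, and this remains true if one or two specified participants are omitted from $G_j$;
\item[(c)] $\Pr\big(|Q|^{-1}\sum_{j\in Q}\sum_iI_{ij}>C_1N\big)\le q$.
\end{enumerate}
\end{lem}

Part (a) supplies the exact base $1-\pi$ with no factor depending on $n$. Its proof combines the contraction argument for the randomized Kaczmarz method \citep{strohmer2009} with the telescoping idea behind the quantum union bound \citep{gao2015,odonnell2022}.

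\begin{proof}
(a) Put $V_i=I_{ij}Rf_{ij}f_{ij}^\top R^\top$ and $F_i=(\Id-V_i)^{1/2}$. The $F_i$ are independent and $\EE F_i^2\preceq(1-\pi)\Id$. Successive conditioning gives $\EE|F_n\cdots F_1|_{\mathrm F}^2\le Lq$, where $|\cdot|_{\mathrm F}$ is the Frobenius norm.

If $j\in\cU$, choose a unit vector $u_0$ with $u_0^\top G_ju_0\le1/4$, and set $u_i=F_iu_{i-1}$. We have $0\preceq\Id-F_i\preceq V_i$ and $u_{i-1}^\top V_iu_{i-1}=|u_{i-1}|^2-|u_i|^2$. By the Cauchy--Schwarz inequality,
\[
1-u_0^\top u_n=\sum_iu_0^\top(\Id-F_i)u_{i-1}\le\Big(\sum_iu_0^\top V_iu_0\Big)^{1/2}\Big(\sum_iu_{i-1}^\top V_iu_{i-1}\Big)^{1/2}\le\frac12.
\]
Thus $|F_n\cdots F_1|_{\mathrm F}\ge|u_n|\ge1/2$, and Markov's inequality proves (a).

(b) Consider a sum of independent $L\times L$ matrices lying between $0$ and $\Id$, whose expectation has least eigenvalue $\mu$. The matrix Chernoff inequality \citep{tropp2012} states that the least eigenvalue of the sum is at most $\mu/2$ with probability at most $Le^{-\mu/8}$. Here $\mu\ge N-2$, so $\mu/2\ge N/4$ when $N\ge4$. For $N<4$, enlarge $C$.

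(c) The variable is a sum of $n$ independent terms in $[0,1]$, with total mean at most $C_0N$. The probability is therefore at most $\exp\{(e-1)C_0N-C_1N\}\le e^{-2N}$, which is at most $q$ if $\pi\le1/2$. If $\pi>1/2$, then $C_1N>n$ and the probability is zero.
\end{proof}

\section{Least Squares with Nearly Degenerate Weights}

In the range of Theorem \ref{t:rate}, the normalized Gram matrix may have eigenvalues of order $1/N$. The next lemma shows that this does not affect the rate.

Let $\VV$ be a product of $L$ spaces on $[D]$ that satisfy Assumption \ref{a:loc}, ordered so that their dimensions are $k_1\le\dots\le k_L$. Let $P=\mathrm{diag}(P_1,\dots,P_L)$ be the projection onto $\VV$. Divide $[D]$ into $k_L$ intervals, called cells, with at most $2D/k_L$ points each. For a random function $u$ on $[D]$, put $[u]_\nu=\max_x\|u(x)\|_\nu$. The absolute row sums of $P$ are bounded, so $[Pu]_\nu\le C[u]_\nu$.

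\begin{lem}\label{l:stable}
Let $w_x$, $x\in[D]$, be random positive semidefinite $L\times L$ matrices, acting on functions by pointwise multiplication. Let $\kappa\in(0,1]$ be nonrandom. Suppose that, on an event $\Omega$,
\begin{equation}\label{eq:w}
\sum_{x\in Q}|w_x|\le C|Q|\ \text{ for every cell }Q,\qquad\langle g,wg\rangle\ge\kappa\|g\|^2\ \text{ for every }g\in\VV.
\end{equation}
Let $z$ be a random element of $\VV$, which may depend on $w$ in any way. Let $u\in\VV$ solve $Pwu=z$ on $\Omega$, and put $u=0$ elsewhere.
\begin{enumerate}
\item[(a)] For $\nu\in\{2,4\}$, we have $[u]_\nu\le C\kappa^{-3L/2}[z]_\nu$.
\item[(b)] If $\kappa=c/N$ and $\Pr\{\lmin(w_x)<c\}\le Ce^{-N/8}$ for each $x$, then $[u]_2\le C[z]_4$.
\item[(c)] On $\Omega$, every function $g$ satisfies $\max_x|(Pwg)(x)|\le C\max_x|g(x)|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma_l(x,y)=(k_l/D)\exp\{-k_l|x-y|/(C_0D)\}$ and $\Gamma_0=\sum_l\Gamma_l$. Each $\Gamma_l(x,\cdot)$ varies by a bounded factor over a cell. By the first part of \eqref{eq:w}, we may therefore replace $|w_y|$ by a constant in any sum over $y$ against one such kernel or a product of two. This proves (c).

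(a) We use the conjugation method of \citet{combes1973}. Work on $\Omega$ and put $\cA=PwP+\Id-P$, so that $\cA\succeq\kappa\,\Id$ and $\cA u=z$. By the preceding observation, all $L^2$ blocks of $PwP$ and of $\cA-\Id$ are bounded entrywise by the nonrandom symmetric matrix $\Gamma=C(\Gamma_0+\Gamma_0^2)$.

Let $d(x,y)=k_1|x-y|/D$ and $\delta_0=1/(2C_0)$. Since $k_1\le k_l\le D$, summing geometric series, and using the triangle inequality for the term $\Gamma_0^2$, gives
\[
\max_x\sum_y\Gamma(x,y)e^{\delta_0d(x,y)}\le C.
\]
Fix $x_0$ and let $\omega(x)=e^{-\delta d(x,x_0)}$, where $0<\delta\le\delta_0$. By convexity,
\[
|\omega(x)/\omega(y)-1|\le e^{\delta d(x,y)}-1\le(\delta/\delta_0)e^{\delta_0d(x,y)}.
\]
Hence $\omega\cA\omega^{-1}-\cA$ has absolute row and column sums at most $C\delta$, and its operator norm is at most $C\delta$. Choose $\delta=c\kappa$ so that this norm is at most $\kappa/2$. The identity $(\omega\cA\omega^{-1})\omega u=\omega z$ then gives $\|\omega u\|\le(2/\kappa)\|\omega z\|$.

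The first coordinate satisfies $u_1=P_1u_1$. By the Cauchy--Schwarz inequality,
\[
|u_1(x_0)|^2\le\sum_y\frac{P_1(x_0,y)^2}{\omega(y)^2}\sum_y\omega(y)^2|u(y)|^2\le\frac{Ck_1}{D\kappa^2}\sum_y\omega(y)^2|z(y)|^2.
\]
The weights in the last sum are nonrandom, and $(k_1/D)\sum_y\omega(y)^2\le C/\kappa$. Minkowski's inequality in $L^{\nu/2}$ yields $[u_1]_\nu\le C\kappa^{-3/2}[z]_\nu$.

The coordinates $(u_2,\dots,u_L)$ solve a system of the same kind. Its weights are principal submatrices of the $w_x$, so they satisfy \eqref{eq:w} with the same cells. Its right sides are $z_l-(PwP)_{l1}u_1$, whose $[\cdot]_\nu$ norms are at most $[z]_\nu+C[u_1]_\nu$ by the entrywise bound $\Gamma$. Induction on $L$ proves (a).

(b) Let $\mathcal B=\{x:\lmin(w_x)<c\}$ and $\tilde w=w+\one_{\mathcal B}\Id$. Let $\tilde u\in\VV$ solve $P\tilde w\tilde u=z$ on $\Omega$ and vanish elsewhere. The weights $\tilde w$ satisfy \eqref{eq:w} with a constant $\kappa$, so (a) gives $[\tilde u]_4\le C[z]_4$. On $\Omega$ we have $Pw(u-\tilde u)=P(\one_{\mathcal B}\tilde u)$. Applying (a) to this equation, and then H\"older's inequality, we obtain
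\[
[u-\tilde u]_2\le CN^{3L/2}[\one_{\mathcal B}\tilde u]_2\le CN^{3L/2}e^{-N/32}[\tilde u]_4\le C[z]_4.\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{t:rate} and Corollary \ref{cor}}\label{s:rate}

\paragraph{Step 1: separating the two time indices.}
Define
\begin{align*}
w_j&=\frac1N\sum_iI_{ij}W_{ij}(A_{ij}-\tp_{ij})^2f_{ij}f_{ij}^\top,\qquad\bar w=\frac1J\sum_jw_j,\qquad\xi(j,t)=\frac1N\sum_i\psi_{ijt},\\
\psi_{ijt}&=I_{ij}W_{ij}(A_{ij}-\tp_{ij})f_{ij}\{Y_{ijt}-\hat\eta_{ijt}-(A_{ij}-\tp_{ij})f_{ij}^\top\theta(j,t)\}.
\end{align*}
Let $\xi_1(j)=T^{-1}\sum_t\xi(j,t)$ and $\xi_2(t)=J^{-1}\sum_j\{\xi(j,t)-\xi_1(j)\}$. Let $P^{(r)}$ be the projection onto $\VV_r=\prod_l\GG_{rl}$.

The candidate surfaces in \eqref{eq:wcls} are $g_1(j)+g_2(t)$, with $g_r\in\VV_r$ and $g_2$ centered. Put $h_r=g_r-\theta_r$. Because $w_j$ does not depend on $t$ and $h_2$ is centered, the criterion divided by $NJT$ equals a constant plus
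\[
\langle h_1,wh_1\rangle-2\langle h_1,\xi_1\rangle+\langle h_2,\bar wh_2\rangle-2\langle h_2,\xi_2\rangle.
\]
The normal equations are therefore
\begin{equation}\label{eq:normal}
P^{(1)}w(\hat\theta_1-\theta_1)=P^{(1)}\xi_1,\qquad P^{(2)}\bar w(\hat\theta_2-\theta_2)=P^{(2)}\xi_2.
\end{equation}
For the second equation, note that $\bar w(\hat\theta_2-\theta_2)-\xi_2$ is orthogonal to the centered elements of $\VV_2$ and is itself centered.

\paragraph{Step 2: the scores.}
Fix a fold. Let $\cF_j$ be generated by the other folds and by the histories $H_{ij}$ in this fold, and let $\cF_{J+1}$ be generated by all the data. Within the fold, the $\psi_{ijt}$ are $\cF_{j+1}$-measurable and conditionally independent given $\cF_j$. Averaging over $A_{ij}$ cancels $\hat\eta_{ijt}$ and gives
\[
\EE(\psi_{ijt}\mid\cF_j)=I_{ij}\tp_{ij}(1-\tp_{ij})f_{ij}\Delta_{ijt}.
\]
Let $U(j,t)$ be $N^{-1}$ times the sum of these expressions over all participants. The summands are i.i.d., and they have mean zero by \eqref{eq:id}. By \eqref{eq:sym} and \eqref{eq:rare}, $\|U(j,t)\|_4\le C\tau/\sqrt N$.

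The remainder $M=\xi-U$ is a sum over folds of martingale differences in $j$. Since $|\psi_{ijt}|\le CI_{ij}(1+|Y_{ijt}|)$, the same two inequalities bound the $L^4$ norm of each difference by $C/\sqrt N$. Applying \eqref{eq:burk} in each fold, we find for nonrandom $a_j$ that
\[
\Big\|\sum_ja_jM(j,t)\Big\|_4^2\le\frac CN\sum_ja_j^2.
\]
The squared entries in a row of a projection matrix sum to its diagonal entry, which for $P^{(1)}$ is at most $C_0K_1/J$. Taking $(a_j)$ to be such a row, and then $a_j=1/J$, gives
\begin{equation}\label{eq:score}
[P^{(1)}\xi_1]_4^2\le C\Big(\frac{\tau^2}N+\frac{K_1}{NJ}\Big),\qquad[P^{(2)}\xi_2]_4^2\le C\Big(\frac{\tau^2}N+\frac1{NJ}\Big).
\end{equation}
Here we used Minkowski's inequality and $[Pu]_4\le C[u]_4$ for the terms in $U$ and for all sums over $t$.

\paragraph{Step 3: the events.}
Divide $[J]$ into $K_1$ cells as in Lemma \ref{l:stable}, and put
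\begin{align*}
\Omega_1&=\Big\{|\cU|\le\frac J{2C_0K_1}\Big\}\cap\Big\{\sum_{j\in Q}\sum_iI_{ij}\le C_1N|Q|\text{ for every cell }Q\Big\},\\
\Omega_2&=\{|\cU|\le J/2,\ \hat N\le C_1N\}.
\end{align*}
Then $\Omega_1\subset\Omega_2$. Lemma \ref{l:design}(a,c) and Markov's inequality give the stated probabilities. Assumption \ref{a:reg} implies
\[
\lmin(w_j)\ge c\,\lmin(G_j)/N,\qquad|w_j|\le\frac CN\sum_iI_{ij}.
\]
For $g\in\VV_1$, the bound on the diagonal of $P^{(1)}$ gives $|g(j)|^2\le C_0K_1\|g\|^2$. On $\Omega_1$, the set $\cU$ therefore carries at most half of $\sum_j|g(j)|^2$. Hence $w$ satisfies \eqref{eq:w} on $\Omega_1$ with $\kappa=c/N$. On $\Omega_2$ we have $(c/N)\Id\preceq\bar w\preceq C\,\Id$, so $\bar w$, viewed as a constant weight on $[T]$, satisfies \eqref{eq:w} with $\kappa=c/N$. This also proves the claims of uniqueness.

The probability condition in Lemma \ref{l:stable}(b) holds for $w_j$ by Lemma \ref{l:design}(b). For small $c$, the event $\lmin(\bar w)<c$ forces $\lmin(G_j)\le N/4$ for at least half of the indices $j$. By Markov's inequality, the condition holds for $\bar w$ as well.

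\paragraph{Step 4: conclusion.}
The spaces contain the constants, so there are nonrandom $\theta_r^*\in\VV_r$ with $\max|\theta_r-\theta_r^*|\le C\rho_r$. By \eqref{eq:normal},
\[
P^{(1)}w(\hat\theta_1-\theta_1^*)=P^{(1)}\xi_1+P^{(1)}w(\theta_1-\theta_1^*),
\]
and likewise for $r=2$. On $\Omega_r$, the last term is bounded by $C\rho_r$ by Lemma \ref{l:stable}(c). Apply Lemma \ref{l:stable}(b), with $z$ equal to the right side multiplied by $\one_{\Omega_r}$. Together with \eqref{eq:score}, this gives
\begin{equation}\label{eq:theta}
\begin{aligned}
{}[(\hat\theta_1-\theta_1)\one_{\Omega_1}]_2^2&\le C\{\tau^2/N+K_1/(NJ)+\rho_1^2\},\\
{}[(\hat\theta_2-\theta_2)\one_{\Omega_2}]_2^2&\le C\{\tau^2/N+1/(NJ)+\rho_2^2\}.
\end{aligned}
\end{equation}
Theorem \ref{t:rate} follows, since $\beta_0=\theta_1(1)+\theta_2(1)$ and $\beta_r=\theta_r-\theta_r(1)$ for $r=1,2$, and the estimators satisfy the same identities. \qed

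\paragraph{Second moments.}
Suppose that Assumption \ref{a:reg} holds only with $\EE(Y_{ijt}^2\mid I_{ij}=1)\le C_0$ and $\EE(\Delta_{ijt}^2\mid I_{ij}=1)\le\tau^2$. Orthogonality gives \eqref{eq:score} with $[\cdot]_2$ in place of $[\cdot]_4$. In Step 3, replace $\cU$ by $\{j:\lmin(G_j)\le N/4\}$. Then $\kappa$ is a constant, and Lemma \ref{l:stable}(a) with $\nu=2$ suffices. The theorem holds with $e^{-N/8}$ in place of $q$.

\begin{proof}[Proof of Corollary \ref{cor}]
Only Step 2 involves $\hat\eta$. The score $\xi(j,t)$ differs from its value at $\hat\eta=0$ by
\[
\frac1N\sum_iI_{ij}W_{ij}(A_{ij}-\tp_{ij})f_{ij}\hat\eta_{jt}(H_{ij}).
\]
For each fixed function in the class, the summands have mean zero. Each coordinate of the summand ranges over a class with a bounded uniform entropy integral and an envelope $F\le CI_{ij}$. For such a class, the supremum of the centered sum has $L^4$ norm at most $C\|(\sum_iF_i^2)^{1/2}\|_4$ \citep[Theorem 2.14.1]{vdv1996}. By \eqref{eq:rare}, the displayed term has $L^4$ norm at most $C/\sqrt N$. Absorbing it into $U$ gives \eqref{eq:score} with $\tau$ replaced by $1$.
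\end{proof}

\section{Proofs of Theorem \ref{t:adapt} and Theorem \ref{t:minimax}(a)}

Let $\cF_j=\sigma(H_{1j},\dots,H_{nj})$, with $\cF_{J+1}$ generated by all the data. Put
\[
\Omega_3=\{|\cU|\le J/(2C_m),\ \hat N\le C_1N\}.
\]
Then $\Omega_3\subset\Omega_2$, and $\Pr(\Omega_3^c)\le Cq$ by Lemma \ref{l:design}.

\paragraph{Step 1: the raw estimates.}
The matrix $G_j$ is $\cF_j$-measurable. For $j\notin\cU$ we can thus write $Z_j=\theta_1(j)+U_j+M_j$, where now
\[
U_j=R^\top G_j^{-1}R\sum_iI_{ij}f_{ij}\frac1T\sum_t\Delta_{ijt},\qquad M_j=Z_j-\EE(Z_j\mid\cF_j).
\]
Set $U_j=M_j=0$ for $j\in\cU$. The $M_j$ are martingale differences.

Let $E_j=\{\lmin(G_j)\le N/4\}$. For $j\notin\cU$ we have $|G_j^{-1}|\le4(N^{-1}+\one_{E_j})$, and this bound has $L^4$ norm at most $C/N$ by Lemma \ref{l:design}(b). The sum over $i$ in $U_j$ has $L^4$ norm at most $C\tau\sqrt N$ by \eqref{eq:id}, \eqref{eq:sym} and \eqref{eq:rare}. H\"older's inequality gives $\EE|U_j|^2\le C\tau^2/N$.

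The event $E_j$ implies the same event with participants $i$ and $i'$ omitted, and the latter is independent of $(\tilde Y_{ij},\tilde Y_{i'j})$. Lemma \ref{l:design}(b) and \eqref{eq:rare} therefore give
\[
\EE v_j^2\le C\sum_{i,i'}\EE\{(N^{-4}+\one_{E_j})\tilde Y_{ij}^2\tilde Y_{i'j}^2\}\le C(N^{-4}+e^{-N/8})N^2\le C/N^2.
\]
By \eqref{eq:sym}, $\EE|M_j|^4\le C/N^2$ as well. Finally, $\sum_iI_{ij}$ is binomial with success probability at least $\pi$, so $\EE(1+\sum_iI_{ij})^{-1}\le1/N$. By convexity, $\EE(1+\hat N)^{-1}\le1/N$, and hence $\EE\hat v\le C/N$.

\paragraph{Step 2: the partitions.}
Let $\mathcal D_k$ be the nonrandom partition obtained after $k$ rounds of splitting with no coverage requirement. It refines $\mathcal T_k$ and has at most $2^k$ intervals. These satisfy $J/2^{k+1}\le|Q|\le1+J/2^k$, and they are singletons when $k=\bar k$.

Write $\|g\|_\circ^2=J^{-1}\sum_{j\notin\cU}|g(j)|^2$. On $\Omega_3$, every interval of every $\mathcal T_k$ is covered. The definition of $C_m$ then gives
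\begin{equation}\label{eq:remez}
\|g\|^2\le2\|g\|_\circ^2\qquad\text{for all }g\in\WW_k.
\end{equation}
An interval $Q\in\mathcal T_k\setminus\mathcal D_k$ has a half that is not covered, and that half has at least $|Q|/3$ points. So $|Q|\le6C_m|Q\cap\cU|$, and the total size of these intervals is at most $6C_m|\cU|$. Taylor expansion on each interval yields $g_k\in\WW_k$ with
\begin{equation}\label{eq:approx}
\|\theta_1-g_k\|^2\le C\sum_{Q\in\mathcal T_k}\frac{|Q|}J\Big(\frac{|Q|-1}J\Big)^{2\alpha}\le C2^{-2\alpha k}\one(k<\bar k)+C\Big(\frac{|\cU|}J\Big)^{2\alpha+1}.
\end{equation}

\paragraph{Step 3: the penalty dominates the noise.}
Let $\Pi_k$ be the nonrandom projection onto piecewise polynomials of degree less than $m$ on $\mathcal D_k$, applied to each coordinate. Then $\Pi_k(j,j)\le2C_m2^k/J$ and $\sum_{j,j'}\Pi_k(j,j')^2\le m2^k$.

Conditional independence gives $\EE(|M_j|^2\mid\cF_j)\le\EE(v_j\mid\cF_j)$. Hence $|M_j|^2\le v_j+\zeta_j$, where
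\[
\zeta_j=|M_j|^2-v_j-\EE(|M_j|^2-v_j\mid\cF_j),\qquad\EE\zeta_j^2\le C/N^2.
\]
Expanding the quadratic form, we obtain
\[
J\|\Pi_kM\|^2\le\frac{2C_m2^k}J\sum_jv_j+\Xi_k,\qquad
\Xi_k=\sum_j\Big\{\Pi_k(j,j)\zeta_j+2M_j^\top\sum_{j'<j}\Pi_k(j,j')M_{j'}\Big\}.
\]
The summands of $\Xi_k$ are martingale differences. Orthogonality, the Cauchy--Schwarz inequality and \eqref{eq:burk} give
\[
\EE\Xi_k^2\le\frac C{N^2}\sum_{j,j'}\Pi_k(j,j')^2\le\frac{C2^k}{N^2}.
\]
Since $8a-b\le16a^2/b$ for $b>0$,
\[
\Lambda:=\max_k\{8\|\Pi_kM\|^2-\pen(k)\}_+\le\frac1J\max_k\Big(8\Xi_k-\frac{2^k}{1+\hat N}\Big)_+\le\frac{16(1+\hat N)}J\sum_{k=0}^{\bar k}\frac{\Xi_k^2}{2^k}.
\]
Therefore $\EE(\Lambda\one_{\Omega_3})\le C(\bar k+1)/(NJ)$. This is at most $CK^*/(NJ)$, because $K^*\ge J^{1/(2\alpha+1)}$.

\paragraph{Step 4: conclusion.}
Work on $\Omega_3$. Take $k=\lceil\log_2K^*\rceil\le\bar k$, and put $h=\check\theta_1-g_k$ and $e=\theta_1-g_k+U$. The spaces are nested, so $h\in\WW_{k'}$ with $k'=\max(k,\hat k)$, and hence $h=\Pi_{k'}h$. Compare the values of \eqref{eq:pen} at $(\hat k,\check\theta_1)$ and $(k,g_k)$. Using \eqref{eq:remez} and $M=0$ on $\cU$, we get
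\begin{align*}
\tfrac12\|h\|^2\le\|h\|_\circ^2&\le2\|h\|\,(\|e\|+\|\Pi_{k'}M\|)+\pen(k)-\pen(\hat k)\\
&\le\tfrac14\|h\|^2+8\|e\|^2+8\|\Pi_kM\|^2+8\|\Pi_{\hat k}M\|^2+\pen(k)-\pen(\hat k)\\
&\le\tfrac14\|h\|^2+8\|e\|^2+2\,\pen(k)+2\Lambda.
\end{align*}
If $K^*=J$, then $k=\bar k$. Otherwise $2^{-2\alpha k}\le(K^*)^{-2\alpha}=K^*/(NJ)$. In both cases, \eqref{eq:approx} gives
\[
\|\check\theta_1-\theta_1\|^2\le C\Big(\frac{|\cU|}J\Big)^{2\alpha+1}+C\Big(\frac{K^*}{NJ}+\|U\|^2+\frac{K^*\hat v}J+\Lambda\Big).
\]
By Lemma \ref{l:design}(a), the first term exceeds $xq^{2\alpha+1}/3$ with probability at most $Cx^{-1/(2\alpha+1)}$. By Steps 1 and 3, the second term has expectation at most $C\varepsilon_0^2$ on $\Omega_3$. By \eqref{eq:theta} with $\rho_2=0$, so does $\|\hat\theta_2-\theta_2\|^2$. Since
\[
\|\check\theta-\theta\|^2=\|\check\theta_1-\theta_1\|^2+\|\hat\theta_2-\theta_2\|^2,
\]
Markov's inequality proves Theorem \ref{t:adapt}. \qed

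\begin{proof}[Proof of Theorem \ref{t:minimax}(a)]
Take $m=\lceil\alpha\rceil$, $\hat\eta=0$ and saturated $\GG_{2l}$. For $r=2$, use $\hat\beta_2$ and Theorem \ref{t:rate}.

For $r=0$, let $\tilde\beta_0$ be the intercept obtained from \eqref{eq:wcls} using only the first $J'=\lceil J/K^*\rceil$ decision points, with $\GG_{1l}$ the polynomials of degree less than $m$. Then $K_1\le m$ and $\rho_1^2\le C\{(J'-1)/J\}^{2\alpha}\le CK^*/(NJ)$. Theorem \ref{t:rate}, with $J'$ in place of $J$, bounds the mean squared error by $C\varepsilon_0^2$ outside an event of probability at most $Cq$.

For $r=1$, use $\tilde\beta_1(j)=\check\theta_1(j)+\hat\theta_2(1)-\tilde\beta_0$. Since $\beta_1(j)=\theta_1(j)+\theta_2(1)-\beta_0$, the claim follows from Theorem \ref{t:adapt}, the pointwise bound \eqref{eq:theta} and the case $r=0$.
\end{proof}

\section{Proofs of Theorem \ref{t:knots} and Theorem \ref{t:minimax}(b)}

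In all constructions, $\Pr(I_{ij}=1,S_{ij}=s)=\pi$ for each $s\in[L]$, available participants are treated with probability $1/2$, and the $e_{ij}$ are independent standard normal errors. Put $A'_{ij}=A_{ij}\one(S_{ij}=1)$. Potential outcomes are defined by changing $A_{ij}$ in the outcome equation. All effects are bounded by one, so Assumptions \ref{a:id} and \ref{a:reg}(a,b) hold. Only the first coordinate of $\theta$ is nonzero.

We use the inequality
\begin{equation}\label{eq:bh}
\int\min(dP_+,dP_-)\ge\tfrac12\exp\{-\mathrm{KL}(P_+,P_-)\}
\end{equation}
\citep[Lemma 2.6]{tsybakov2009}. In particular, if two laws have bounded divergence and their parameters are at distance $2\epsilon$, then under one of them any estimator errs by at least $\epsilon$ with probability at least $c$. We also need a version of Assouad's argument that accounts for gaps.

\begin{lem}\label{l:cube}
Let $Q_1,\dots,Q_B$ be disjoint subsets of $\{2,\dots,J\}$, and let $Q_0$ be the rest of $[J]$. For $b\in[B]$, let $\phi_b$ vanish outside $Q_b$, with $|\phi_b|\le1$ and $\|\phi_b\|\ge\epsilon$. Draw $(I,S)$ independently for each participant and each block $Q_0,\dots,Q_B$, and hold it constant over the block. For $\sigma\in\{-1,1\}^B$, let
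\[
Y_{ijt}=A'_{ij}g_\sigma(j)+e_{ij},\qquad g_\sigma=\sum_b\sigma_b\phi_b.
\]
Put $\gamma=\max\{q,\frac12\exp(-NJ\max_b\|\phi_b\|^2)\}$. Then every estimator $\tilde g$ satisfies
\[
\max_\sigma\,{\Pr}_\sigma\big\{\|\tilde g-g_\sigma\|^2\ge\epsilon^2\max(1,B\gamma/2)\big\}\ge\min(1,B\gamma)/16.
\]
\end{lem}

Under these laws $\tau=0$, and $g_\sigma$ is the first coordinate of both $\beta_1$ and $\theta(\cdot,t)$. Averaging an estimator of $\theta$ over $t$ cannot increase its loss, so the lemma applies to both targets.

\begin{proof}
The blocks are independent, and the law of block $b$ depends only on $\sigma_b$. Its two possible laws agree on the event that nobody has $(I,S)=(1,1)$, which has probability $q$. Their divergence is $(N/2)\sum_j2\phi_b(j)^2=NJ\|\phi_b\|^2$. By \eqref{eq:bh}, their overlap is at least $\gamma$. We may therefore generate the data so that each block, independently and with probability $\gamma$, is \emph{blank}, meaning that it is drawn from a law not depending on $\sigma_b$.

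Give $\sigma$ the uniform prior, and let $B'$ be the number of blank blocks. Given the data and the set of blank blocks, the posterior is unchanged when all the signs of the blank blocks are reversed. This reversal moves $g_\sigma$ by at least $2\epsilon\sqrt{B'}$. Hence $\|\tilde g-g_\sigma\|^2\ge\epsilon^2B'$ with conditional probability at least $1/2$. Finally, $B'$ is binomial, so the Paley--Zygmund inequality gives
\[
\Pr(B'>B\gamma/2)\ge\frac{B\gamma}{4(1+B\gamma)}\ge\frac{\min(1,B\gamma)}8.
\]
On this event $B'\ge\max(1,B\gamma/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:knots}]
There are $K_1-m+1$ knot intervals, and the first contains $j=1$. From the others, form $B=\lfloor(K_1-m)/m\rfloor\ge cK_1$ disjoint groups of $m$ consecutive intervals. Let $\phi_b$ be the B-spline supported on group $b$. By \eqref{eq:gram}, $\|\phi_b\|^2\ge c/K_1$. Each $g_\sigma$ lies in $\GG_{11}$, so $\rho_1=\rho_2=0$. Apply Lemma \ref{l:cube} and use $\gamma\ge q$.
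\end{proof}

\begin{proof}[Proof of Theorem \ref{t:minimax}(b)]
It suffices to prove a lower bound for each summand of $\varepsilon_r^2$. In the two-point constructions, $\sigma=\pm1$ and $(I_{ij},S_{ij})$ is constant in $j$.

\emph{The term $\tau^2/N$, for all targets.} Put $h=1/(2\sqrt N)$. Let $X_i^\circ\in\{-1,1\}$ be a baseline covariate with mean $\sigma h$ when $(I,S)=(1,1)$ and mean zero otherwise. Set
\[
Y_{ijt}=A'_{ij}X_i^\circ\tau\varphi(j,t)/5+e_{ij},\qquad\varphi(j,t)=1+(j-1)/J+\one(t>1).
\]
Then $|\Delta_{ijt}|\le\tau$, and the first coordinate of $\theta$ is $\sigma h\tau\varphi/5$. Only the law of $X_i^\circ$ depends on $\sigma$, so the divergence is $Nh\log\{(1+h)/(1-h)\}\le4Nh^2=1$. Since $J,T\ge2$, each of $\beta_0$, $\beta_1$, $\beta_2$ and $\theta$ differs by at least $c\tau/\sqrt N$ between the two laws.

\emph{The term $1/(NJ)$, for $\beta_2$.} Set $Y_{ijt}=\{\sigma(NJ)^{-1/2}A'_{ij}+e_{ij}\}\one(t>1)$. The divergence is $1$, and the two values of $\beta_2$ are at distance at least $(NJ)^{-1/2}$.

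\emph{Bump functions.} Fix a smooth $\chi:\RR\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. Let $d\in[J-1]$ and $0<\delta\le(2d/J)^\alpha$. Place $B=\lfloor(J-1)/d\rfloor\ge J/(4d)$ disjoint intervals of $d$ points in $\{2,\dots,J\}$, with midpoints $j_b$, and put
\[
\phi_b(j)=c\,\delta\,\chi\{(j-j_b)/d\}.
\]
At least $d/3$ points of each interval lie within $d/4$ of its midpoint, so $\|\phi_b\|^2\asymp\delta^2d/J$. As functions of $j/J$, the bumps have disjoint supports, and $\delta(J/d)^\alpha\le2^\alpha$. For small $c$, every $g_\sigma$ therefore lies in the H\"older ball.

\emph{The term $K^*/(NJ)$, for $\beta_0$, $\beta_1$ and $\theta$.} Take $d=\min(J-1,\lceil J/K^*\rceil)$ and $\delta^2=K^*/(NJ)$. Then $J/(2K^*)\le d\le2J/K^*$ and $\delta\le(K^*)^{-\alpha}\le(2d/J)^\alpha$. Also $NJ\|\phi_b\|^2\le Nd\delta^2\le2$, so $\gamma\ge c$. Lemma \ref{l:cube} gives a squared error of at least $c\delta^2$, with probability at least $c$, for $\beta_1$ and for $\theta$. For $\beta_0$, use the two laws
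\[
Y_{ijt}=\sigma c\,\delta A'_{ij}\chi\{(j-1)/d\}+e_{ij}.
\]
They belong to the class for small $c$, their divergence is at most $Nd\delta^2\le2$, and their intercepts differ by $2c\delta$.

\emph{The term $q^{2\alpha+1}$, for $\beta_1$ and $\theta$.} If $qJ<1$, then $q^{2\alpha+1}\le e^{-N}J^{-2\alpha}\le K^*/(NJ)$, and the preceding bound suffices. If $qJ\ge1$, take $d=\lfloor qJ\rfloor\in[J-1]$ and $\delta=(d/J)^\alpha$. Then $B\gamma\ge Bq\ge1/4$ and $\|\phi_b\|^2\ge cq^{2\alpha+1}$. Lemma \ref{l:cube} completes the proof.
\end{proof}

\end{document}
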